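# FedTreeLoRA Revisited: A Counterexample to Its Convergence Theorem and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FedTreeLoRA (Bian et al., 2026) fine-tunes a model by averaging low-rank adapters along a tree of clients. Its main theorem asserts that the clients' average squared gradient norm decays as $O(1/\sqrt T)$. We show that **the theorem is false**, so no proof, simpler or otherwise, can establish it at full strength. Two clients with convex losses satisfy all of its assumptions while that average equals $2$ in every round. We then give a short, self-contained proof of a corrected theorem, using one Taylor expansion per round. The corrected bound has two additional terms, for disagreement within clusters and interference between them, and one additional factor, for the mixing coefficients. None of the three can be removed. When the mixing coefficients stay away from zero, the claimed rate holds if and only if the two terms sum to at most $O(1/\sqrt T)$.

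## 1. Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) makes federated fine-tuning affordable, because clients exchange only small matrix factors. FedTreeLoRA (Bian et al., 2026) personalizes this scheme layer by layer. Each client mixes a trainable *Cluster Expert*, shared with its peers, with a frozen *External Expert*, averaged over all other clients. Theorem 5.1 of that paper claims that the clients approach stationary points of *their own* losses, with no assumption relating those losses.

The published argument splits a round into local training, which lowers the loss by order $\eta$, and aggregation, which is claimed to raise it by only $O(\eta^2)$. In fact aggregation also acts at order $\eta$, and it can undo local training completely.

We avoid this split. In the space of factors, aggregation is a linear map, so a whole round is one step along a linear image of the local gradients. Expanding the loss once along that step shortens the analysis and exposes the missing terms. Our contributions are the following.

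- We disprove the published theorem for every value of its unspecified constant (Section 4).
- We prove a corrected theorem with explicit constants, for stochastic gradients, any number of local steps and any layer-wise partitions (Theorem 5.1). The proof invokes no result from earlier work.
- We show that each correction is needed, and we characterize when the published rate is valid for mixing coefficients bounded away from zero (Corollary 5.2).

## 2. Related Works

**Personalized Federated Learning.** Our proof follows the descent-and-telescoping method of Ghadimi and Lan (2013) and controls local drift as in Yu et al. (2019). Pillutla et al. (2022) analyze shared and personal parameters together, and measure stationarity of the shared part by the *averaged* gradient. Theorem 5.1(b) adopts their measure. Yoon et al. (2025) study federated learning as a game between clients. Our second counterexample adapts the familiar rotation of gradient play in games (Balduzzi et al., 2018).

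**Convergence of LoRA.** Treating the stacked factors as one variable is standard, as is the fact that bounded factors make the loss smooth in that variable. See Mu and Klabjan (2026), who also treat unbounded factors. The alignment assumption and the form of the FedTreeLoRA bound come from FedSA-LoRA (Guo et al., 2025). A first-order aggregation cost is already visible there: the constant $M$ in their Theorem 1 must be at least $G^2/(2\eta)$.

The closest earlier bound is that of Khazaei et al. (2026) for FedLoVA. It keeps this cost as a non-vanishing multiple of $G^2$, which is present even for identical clients. Zhang et al. (2026) keep an explicit aggregation error for a single global model. Neither work treats External Experts or learned mixing. We know of no earlier refutation or repair of the FedTreeLoRA theorem.

## 3. Preliminaries

### 3.1 The FedTreeLoRA Iteration

There are $N$ clients with losses $\mathcal L_k$, and $L$ layers. All norms and inner products are Frobenius, summed over blocks. A local warm-up fixes the initial factors and a partition of the clients at each layer. We condition on its outcome.

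Let $\mathcal S_k^{(l)}$ be the cluster of client $k$ at layer $l$, and let $\mathcal R_k^{(l)}$ be its complement. For any family $y=(y_{l,j})$, let $y_{l,k}^{\rm clus}$ and $y_{l,k}^{\rm ext}$ be the means of $y_{l,j}$ over $j\in\mathcal S_k^{(l)}$ and $j\in\mathcal R_k^{(l)}$. An empty mean is zero.

Each round $t=1,\dots,T$ begins by averaging the clients' factors. This gives client $k$ the weights $\mathbf W_k^{(t)}$, with layers

$$
W_{l,k}=W_{0,l}+\lambda_{l,k}B_{l,k}^{\rm clus}A_{l,k}^{\rm clus}+(1-\lambda_{l,k})B_{l,k}^{\rm ext}A_{l,k}^{\rm ext}. \tag{1}
$$

The client then takes $E$ SGD steps of size $\eta$ on its Cluster Expert and on $\lambda_k=(\lambda_{l,k})_l$, keeping the External Expert fixed. In the *Isolationist* variant of Bian et al., only the Cluster Expert is used, so $\lambda$ is frozen at $1$. We write

$$
h=\eta E,\qquad \operatorname{Avg}Z_k=\frac1{NT}\sum_{k=1}^N\sum_{t=1}^T\mathbb E\,Z_k^{(t)},\qquad \mathcal G_T=\operatorname{Avg}\|\nabla\mathcal L_k(\mathbf W_k)\|^2 .
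$$

### 3.2 Problem Formulation: The Published Bound

The assumptions, stated formally in Appendix A.1, are these. The losses are $\sigma$-smooth. Stochastic gradients are unbiased with second moment at most $G^2$. The factors have norms at most $M_A$ and $M_B$, and $\lambda_{l,k}\in[0,1]$. Finally, the layer gradients $G_{l,k}$ of $\mathcal L_k$ satisfy the alignment conditions

$$
\sum_l\|G_{l,k}A_{l,k}^\top\|^2\ge\mu_A\|\nabla\mathcal L_k\|^2,\qquad 
\sum_l\|B_{l,k}^\top G_{l,k}\|^2\ge\mu_B\|\nabla\mathcal L_k\|^2. \tag{2}
$$

Let $\Delta>0$ bound every initial gap $\mathcal L_k(\mathbf W_k^{(1)})-\inf\mathcal L_k$. Bian et al. claim that, for some constant $C>0$,

$$
\mathcal G_T\le\frac{2}{\mu_A+\mu_B}\sqrt{\frac{\Delta\Gamma}{T}},\qquad 
\Gamma=LM_A^2M_B^2G^2+C\sigma LG^2\bigl(M_A^4+M_B^4+M_A^4M_B^4\bigr). \tag{3}
$$

Their proof takes $C$ to be absolute and prescribes $h=\sqrt{\Delta/(\Gamma T)}$. If $C$ could depend on $T$, then (3) would follow at once from $\mathcal G_T\le G^2$ and would give no rate. We refute (3) even when $C$ may depend on the problem instance, provided it does not depend on $T$.

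## 4. Motivational Studies: Three Counterexamples

All three examples use exact gradients. Padding with unused coordinates embeds them in any larger dimension.

**Observation 1: Peers can cancel each other's updates, so (3) is false.**
Take two clients, labelled $\pm$, one $2\times2$ layer with $W_0=0$, rank one, and $E=1$. Let $\psi$ be the Huber loss, equal to $s^2/2$ for $|s|\le1$ and to $|s|-\frac12$ otherwise. Set

$$
\mathcal L_\pm(W)=\psi(W_{12}\mp1)+\psi(W_{21}\mp1),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

These losses are convex and $1$-smooth, have minimum $0$, and satisfy $\|\nabla\mathcal L_\pm\|^2\le2$ everywhere. At every diagonal $W$ we have $\mathcal L_\pm=1$ and $\nabla\mathcal L_\pm=\mp J$.

*Warm-up.* Initialize $A_\pm=(1,\pm1)$ and $B_\pm=0$. Take one LoRA step of size $\gamma\in(0,1]$, where $\gamma=\eta$ is allowed. It leaves $A_\pm$ unchanged and gives $B_\pm=\gamma(1,\pm1)^\top$.

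For $N=2$, the search space in Eq. (5) of Bian et al. allows only one cluster. (Their pseudocode also allows two singletons. These have Silhouette score $0$ and lose to any threshold $\tau>0$.) Aggregation therefore gives $A=e_1^\top$, $B=\gamma e_1$, and a zero External Expert.

*Every round.* Let both mixing coefficients equal $\lambda\in(0,1]$. The weight $\lambda BA$ is diagonal, so the local gradients are

$$
\nabla_A=\mp\lambda B^\top J=\mp\lambda\gamma e_2^\top,\qquad 
\nabla_B=\mp\lambda JA^\top=\mp\lambda e_2,\qquad 
\nabla_\lambda=\mp\langle J,BA\rangle=0. \tag{4}
$$

The two updates are opposite, and averaging restores the same state. Hence

$$
\mathcal G_T=2\qquad\text{for all }T\text{ and all }\eta.
$$

*The assumptions hold.* For $\eta\le1$, all factors have norm at most $\sqrt2$, both before and after averaging. They also satisfy $\|A\|\ge1$ and $\|B\|\ge\gamma$. Since $J$ is orthogonal, (2) holds with $\mu_A=1/2$ and $\mu_B=\gamma^2/2$. With $\sigma=\Delta=1$ and $G^2=2$, the bound (3) would imply

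$$
2\le4\sqrt{(8+48C)/T},
$$

which fails for every $T>32+192C$. ∎

No other stepsize helps. Any bounded range of $\eta$ only changes $M_A$ and $M_B$, and unbounded $\eta$ violates every fixed bound $M_B$. Appendix B.1 extends the example to every $E$.

The example also locates the error. Stage 2 of the published proof bounds the *squared* displacement caused by aggregation by $O(\eta^2)$, and concludes that the loss rises by $O(\eta^2)$. But Cauchy–Schwarz bounds the inner-product term only by $O(\eta)$. Here aggregation raises each loss by $\eta\lambda^2(1+\gamma^2)+O(\eta^2)$.

**Observation 2: Perfect clustering does not restore the bound.**
A cluster's step also moves the External Expert of every other cluster. Appendix B.2 constructs two clusters, each consisting of identical clients, whose factors rotate with $\lambda\equiv1/3$. The assumptions hold with constants independent of $T$, yet $\mathcal G_T\ge1/4$ for every $T$ at the prescribed stepsize.

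**Observation 3: The mixing coefficient can stop all progress.**
In the aggregated state of Observation 1, give both clients the loss $\mathcal L_+$ and set $\lambda=0$. All gradients in (4) vanish, so $\mathcal G_T=2$ although the clients are identical. The descent produced by the factors carries a weight $\lambda^2$, which Stage 1 of the published proof omits.

## 5. Convergence Analysis

Write a client's state as $x_k=(p_k,q_k,\lambda_k)$, where $p_k$ collects its Cluster Expert factors and $q_k$ its External Expert factors. Let $\mathbf W(x)$ be the map (1), and put $f_k=\mathcal L_k\circ\mathbf W$. At the start of a round, split the gradient accordingly:

$$
\nabla f_k(x_k)=(u_k,z_k,s_k).
$$

Observations 1 and 2 suggest two quantities:

$$
H_T=\operatorname{Avg}\|u_k-u_k^{\rm clus}\|^2,\qquad I_T=-\operatorname{Avg}\langle z_k,u_k^{\rm ext}\rangle .
$$

The first is the usual gradient dissimilarity, measured within clusters along the trajectory. The second is the first-order harm done to a client by the other clusters' steps. It is negative when those steps help. Define the constants

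$$
\kappa^2=M_A^2+M_B^2+4M_A^2M_B^2,\qquad \beta=\sigma\kappa^2+(1+2\kappa)G,\qquad \Gamma_*=3L\beta\kappa^2G^2 .
$$

Let $\mathcal X$ be the compact convex set of client states in which both experts obey the bounds $M_A,M_B$ and $\lambda\in[0,1]^L$. Put $R=\max_k(\max_{\mathcal X}f_k-\min_{\mathcal X}f_k)$.

**Theorem 5.1.** *Under Assumptions A.1–A.3, let $\lambda_{\min}\ge0$ be a lower bound on all mixing coefficients. For all $\eta>0$ and $E,T\ge1$, with $h=\eta E$,*

$$
\lambda_{\min}^2(\mu_A+\mu_B)\,\mathcal G_T\le\frac{\Delta}{hT}+h\Gamma_*+H_T+I_T, \tag{a}
$$

$$
\operatorname{Avg}\bigl(\|u_k^{\rm clus}\|^2+\|s_k\|^2\bigr)\le\frac{\Delta}{hT}+h\Gamma_*+I_T, \tag{b}
$$

$$
\kappa^2\,\mathcal G_T\ge H_T+I_T-\frac{R}{hT}-h\Gamma_*. \tag{c}
$$

*Parts (b) and (c) do not need (2). The same bounds hold if $\lambda$ is frozen, with $s_k$ replaced by $0$.*

To compare (a) with (3), note that $\kappa^4\le18(M_A^4+M_B^4+M_A^4M_B^4)$ by Cauchy–Schwarz. Thus $\Gamma_*\le\Gamma$ whenever $C\ge54\beta/(\sigma\kappa^2)$. This threshold is not absolute, but it depends only on $\sigma,G,M_A,M_B$. For such $C$ and the prescribed stepsize, (a) gives

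$$
\boxed{\;\lambda_{\min}^2\,\mathcal G_T\le\frac{2}{\mu_A+\mu_B}\sqrt{\frac{\Delta\Gamma}{T}}+\frac{H_T+I_T}{\mu_A+\mu_B}\;} \tag{5}
$$

**Corollary 5.2.** *Fix the losses, the constants in the assumptions, $\Delta$, $\lambda_{\min}>0$ and $c>0$. For each $T$, consider a run with $h=c/\sqrt T$. Then (3) holds for all $T$, with some $C$ independent of $T$, if and only if $\sup_T\sqrt T\,(H_T+I_T)<\infty$.*

*Proof.* Such a $C$ exists exactly when $\sqrt T\,\mathcal G_T$ is bounded. Part (a) gives sufficiency, and part (c) gives necessity. ∎

**Each correction is needed.** The three examples give the following values, where $\mu=\mu_A+\mu_B$.

| Example | $\lambda_{\min}$ | $H_T$ | $I_T$ | $\mathcal G_T$ |
|---|---|---|---|---|
| Observation 1 | any value in $(0,1]$ | $\lambda_{\min}^2\mu\,\mathcal G_T$ | $0$ | $2$ |
| Observation 2 | $1/3$ | $0$ | $\lambda_{\min}^2\mu\,\mathcal G_T$ | $\ge1/4$ |
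| Observation 3 | $0$ | $0$ | $0$ | $2$ |

Letting $T\to\infty$ shows that the coefficients of $H_T$ and $I_T$ in (5) cannot be lowered, and that the factor $\lambda_{\min}^2$ cannot be deleted.

**What survives of the published guarantee.** We have $I_T=0$ for the Isolationist variant, and also when every layer has a single cluster. In both cases (b) gives the rate $O(1/\sqrt T)$ for the cluster-averaged gradients, under arbitrary heterogeneity. If the Isolationist variant uses one partition at all layers and peers have the same loss, then $H_T=0$ as well. In that case (5) is exactly (3).

## 6. Conclusion

The convergence theorem of FedTreeLoRA fails because aggregation is a first-order effect. Treating a round as one linear step in factor space gives a short proof of a corrected bound, and explicit examples show that each correction is necessary. These findings concern only the theorem and do not bear on the experimental results of Bian et al.

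## Appendix A. Assumptions and Proof

### A.1 Assumptions

**Assumption A.1 (Smoothness).** Each $\mathcal L_k$ is bounded below and has a $\sigma$-Lipschitz gradient, with $\sigma>0$.

**Assumption A.2 (Stochastic gradients).** At every local step, conditionally on the past, the stochastic gradient of $\mathcal L_k$ is unbiased and has second moment at most $G^2$, with $G>0$.

**Assumption A.3 (Bounds and alignment).** All iterates, including local ones, satisfy $\|A_{l,k}\|\le M_A$, $\|B_{l,k}\|\le M_B$ and $\lambda_{l,k}\in[0,1]$. At the start of each round, the Cluster Experts satisfy (2). The constants $M_A,M_B,\mu_A,\mu_B$ are positive.

These are the assumptions of Bian et al., read as follows. As in their proof, the bounds apply to local iterates and $\lambda$ is updated without projection. We give "$\sigma$-smooth" its standard meaning, whereas they display only the resulting quadratic upper bound, which is weaker. Our counterexamples satisfy the stronger condition, so they refute (3) under either reading.

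### A.2 Proof of Theorem 5.1

**Stage 1: smoothness in the factors.** For a pair $p=(A,B)$, put $\pi(p)=BA$. Then $\|\pi(p)\|\le\|p\|^2/2$ and $\|D\pi(p)\|_{\rm op}\le\|p\|$. One layer of (1) is $w=W_0+\lambda\pi(p)+(1-\lambda)\pi(q)$. In a direction $\delta=(\dot p,\dot q,\dot\lambda)$,

$$
\begin{aligned}
Dw[\delta]&=\lambda D\pi(p)\dot p+(1-\lambda)D\pi(q)\dot q+\dot\lambda\bigl(\pi(p)-\pi(q)\bigr),\\
D^2w[\delta,\delta]&=2\lambda\pi(\dot p)+2(1-\lambda)\pi(\dot q)+2\dot\lambda\bigl(D\pi(p)\dot p-D\pi(q)\dot q\bigr).
\end{aligned}
$$

On $\mathcal X$ we have $\|p\|^2,\|q\|^2\le M_A^2+M_B^2$ and $\|\pi(p)-\pi(q)\|\le2M_AM_B$. By Cauchy–Schwarz, $\|Dw[\delta]\|\le\kappa\|\delta\|$ and $\|D^2w[\delta,\delta]\|\le(1+2\kappa)\|\delta\|^2$. Different layers use disjoint variables, so $\mathbf W$ obeys the same two bounds.

Let $x$ be the state of client $k$ at the start of a round, and put $V=\nabla\mathcal L_k(\mathbf W(x))$. By Assumption A.2 and Jensen's inequality, $\|V\|\le G$. So the function $\chi=\langle V,\mathbf W(\cdot)\rangle$ has Hessian of operator norm at most $(1+2\kappa)G$ on $\mathcal X$. For $y\in\mathcal X$, the chain rule gives

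$$
\nabla f_k(y)-\nabla f_k(x)=D\mathbf W(y)^*\bigl(\nabla\mathcal L_k(\mathbf W(y))-V\bigr)+\nabla\chi(y)-\nabla\chi(x).
$$

Since $\mathcal X$ is convex, it follows that

$$
\|\nabla f_k(y)-\nabla f_k(x)\|\le\beta\|y-x\|,\qquad \|\nabla f_k(x)\|\le\kappa\|V\|\le\kappa G. \tag{6}
$$

**Stage 2: one round as one step.** Aggregation is the linear map

$$
(Px)_k=(p_k^{\rm clus},\,p_k^{\rm ext},\,\lambda_k).
$$

It maps $\mathcal X^N$ into itself. Also $P^2=P$, because each $\mathcal R_k^{(l)}$ is a union of clusters. Each of the $2L+1$ blocks of $(Py)_k$ is zero or an average of blocks of the $y_j$. By convexity, every random $y$ therefore satisfies

$$
\mathbb E\|(Py)_k\|^2\le3L\max_j\mathbb E\|y_j\|^2. \tag{7}
$$

Condition on the state $x=Px$ at the start of a round. Let $g_k$ be the mean of the $E$ stochastic gradients of $f_k$ used by client $k$, with zeros in the frozen coordinates. The next round starts at

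$$
x^+=P(x-hg)=x-hPg .
$$

Let $v_k=(u_k,0,s_k)$ be the trainable part of $\nabla f_k(x_k)$, with $s_k$ replaced by $0$ if $\lambda$ is frozen. Each stochastic gradient of $f_k$ has second moment at most $\kappa^2G^2$. After $e$ steps, the local iterate is therefore at expected distance at most $e\eta\kappa G$ from $x_k$. Using unbiasedness and (6), and averaging over $e=0,\dots,E-1$, we get

$$
\mathbb E\|g_k\|^2\le\kappa^2G^2,\qquad \|\mathbb Eg_k-v_k\|\le\tfrac12\beta h\kappa G. \tag{8}
$$

By (6), the first-order Taylor expansion of $f_k$ from $x_k$ to $x_k^+$ has error at most $\frac\beta2h^2\|(Pg)_k\|^2$. With (7) and (8), this yields

$$
\begin{aligned}
\bigl|\mathbb Ef_k(x_k^+)-f_k(x_k)+h\langle\nabla f_k(x_k),(Pv)_k\rangle\bigr|
&\le h\kappa G\,\|(P(\mathbb Eg-v))_k\|+\tfrac\beta2h^2\,\mathbb E\|(Pg)_k\|^2\\
&\le\tfrac12\bigl(\sqrt{3L}+3L\bigr)\beta\kappa^2G^2h^2\le h^2\Gamma_* .
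\end{aligned} \tag{9}
$$

**Telescoping.** Put $Y=\operatorname{Avg}\langle\nabla f_k(x_k),(Pv)_k\rangle$. Over $T$ rounds, each loss falls by at most $\Delta$ and rises by at most $R$. Summing (9) over rounds and clients gives

$$
-\frac R{hT}-h\Gamma_*\le Y\le\frac\Delta{hT}+h\Gamma_* . \tag{10}
$$

By the definition of $P$,

$$
\langle\nabla f_k(x_k),(Pv)_k\rangle=\langle u_k,u_k^{\rm clus}\rangle+\langle z_k,u_k^{\rm ext}\rangle+\|s_k\|^2 .
$$

Cluster averaging is an orthogonal projection, so

$$
\sum_k\langle u_k,u_k^{\rm clus}\rangle=\sum_k\|u_k^{\rm clus}\|^2=\sum_k\bigl(\|u_k\|^2-\|u_k-u_k^{\rm clus}\|^2\bigr).
$$

Consequently,

$$
Y=\operatorname{Avg}\bigl(\|u_k^{\rm clus}\|^2+\|s_k\|^2\bigr)-I_T=\operatorname{Avg}\|v_k\|^2-H_T-I_T. \tag{11}
$$

The first equality in (11) and the upper bound in (10) give (b). The second equality and the lower bound give (c), since $\|v_k\|\le\kappa\|\nabla\mathcal L_k\|$ by (6). Finally, the chain rule and (2) give

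$$
\|v_k\|^2\ge\|u_k\|^2=\sum_l\lambda_{l,k}^2\bigl(\|B_{l,k}^\top G_{l,k}\|^2+\|G_{l,k}A_{l,k}^\top\|^2\bigr)\ge\lambda_{\min}^2(\mu_A+\mu_B)\|\nabla\mathcal L_k\|^2 .
$$

Together with the second equality in (11) and the upper bound in (10), this proves (a). ∎

## Appendix B. Details of the Counterexamples

### B.1 Observation 1 with Any Number of Local Steps

Keep the losses $\mathcal L_\pm$, take $\gamma=1$ and $\lambda=1/2$, and let $E$ be arbitrary. With $S=\operatorname{diag}(1,-1)$ we have $\mathcal L_-(SWS)=\mathcal L_+(W)$. The isometry $(A,B,\lambda)\mapsto(AS,SB,\lambda)$ fixes every state $(ae_1^\top,be_1,\lambda)$ and exchanges the two local trajectories that start there. Averaging thus returns a common state of the same form. The weights are diagonal at the start of every round, and $\mathcal G_T=2$.

It remains to check Assumption A.3. On the set where $\|A\|,\|B\|\le2$ and $\lambda\in[0,1]$, the gradient of $\mathcal L_\pm(\lambda BA)$ in $(A,B,\lambda)$ is bounded by $K$ and is $K$-Lipschitz, for an absolute $K\ge1$. As in (4), its components along $(a,b,\lambda)$ vanish at the start of a round. So, while the iterates remain in this set, local iterates stay within $Kh$ of the round's starting point, and a round moves $(a,b,\lambda)$ by at most $K^2h^2$.

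Suppose that $h^2T\le1/(64K^2)$. By induction, every iterate is within $\frac18+\frac1{64}<\frac14$ of $(e_1^\top,e_1,\frac12)$. The assumptions then hold with $M_A=M_B=2$, $\mu_A=\mu_B=\frac14$ and $G=2K$. These constants give $\Gamma\ge64K^2$, so the prescribed stepsize does satisfy $h^2T=1/\Gamma\le1/(64K^2)$. Hence (3) fails for every $E$ and all large $T$. ∎

### B.2 Observation 2: Rotation Between Two Clusters

Here we prescribe the partition and the initial state, on which the assumptions place no further condition. Take $E=1$, rank one, $W_0=0$, and two layers of shapes $4\times1$ and $1\times4$. Both layers use the same two clusters, indexed by $j=1,2$. All clients in cluster $j$ have the loss $\mathcal L_j$, so $H_T=0$.

Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Put $Q=\operatorname{diag}(1,-1)$, $\omega=e^{2\pi i/3}$, and

$$
\varphi(w)=\frac{\langle w,Qw\rangle}{2(1+\|w\|^4)},\qquad \mathcal L_1(w,w')=\varphi(w)+\varphi(w'),\qquad \mathcal L_2=-\mathcal L_1 .
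$$

We have $|\varphi|\le\frac14$, and $\varphi$ has bounded first and second derivatives. So Assumptions A.1 and A.2 hold with absolute constants $\sigma$ and $G\ge1$.

Consider states of the following form, for $b\in\mathbb C^2$ whose two coordinates have equal modulus. All mixing coefficients equal $\frac13$. In layer 1, both clusters have $A=1$, cluster 1 has $B=b$, and cluster 2 has $B=\omega b$. Layer 2 is the real transpose of layer 1, with the roles of $A$ and $B$ exchanged, and it evolves in the same way.

Since $1+2\omega=i\sqrt3$, the weights (1) in layer 1 are

$$
w_1=\frac{1+2\omega}{3}\,b=\frac{ib}{\sqrt3},\qquad w_2=\frac{\omega+2}{3}\,b=-\frac{i\omega b}{\sqrt3}.
$$

Both satisfy $\langle w,Qw\rangle=0$. Thus both losses vanish, and we may take $\Delta=\frac12$. With $\rho=(1+\|b\|^4/9)^{-1}$, the layer gradients are

$$
V_1=\frac{\rho}{\sqrt3}\,iQb,\qquad V_2=\omega V_1 .
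$$

As $b^*Qb=0$, both are orthogonal to every complex multiple of $b$. Hence the gradients in $A$ and $\lambda$ vanish, while the gradient in $B$ is $V_j/3$. A round therefore preserves the form of the state and replaces $b$ by

$$
\Bigl(I-\frac{\eta\rho}{3\sqrt3}\,iQ\Bigr)b .
$$

This multiplies the squared modulus of each coordinate by $1+\eta^2\rho^2/27$.

Start with $\|b\|=1$ and suppose that $\eta^2T\le1$. Then $1\le\|b\|^2\le e^{1/27}<2$ throughout, so we may take $M_A=M_B=\sqrt2$. Each layer carries half of $\|\nabla\mathcal L_j\|^2$. Layer 1 gives (2) with $\mu_A=\frac12$, and layer 2 gives it with $\mu_B=\frac12$. Since $\Gamma\ge8$, the prescribed stepsize does satisfy $\eta^2T\le1$. In every round,

$$
\|\nabla\mathcal L_j\|^2=\tfrac23\rho^2\|b\|^2\ge\tfrac23\bigl(\tfrac9{13}\bigr)^2>\tfrac14 .
$$

Finally, each layer contributes $-\langle\frac23V_1,\frac13V_2\rangle=\frac19\|V_1\|^2$ to $-\langle z_k,u_k^{\rm ext}\rangle$. Therefore $I_T=\mathcal G_T/9=\lambda_{\min}^2(\mu_A+\mu_B)\,\mathcal G_T$, as recorded in Section 5. ∎
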